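# HOME-∞: High-Order Momentum of Growing Order for Convex and Smooth Nonconvex Optimization with Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is a standard way for gradient-based optimizers to cope with noise. Zhang et al. (2025) proposed HOME-3, which builds momentum from third-power gradients, and stated that its average gap on convex problems is $O(T^{-5/6})$. That statement fails for the HOME-3 update. We prove a stronger bound for momentum whose order grows with the batch size. For every convex objective with a minimizer, the average gap over $T$ oracle calls is $\tilde O(1/T)$, with polynomial dependence on the dimension. This holds with exact gradients and also under persistent symmetric bounded noise with enough mass near the ends of its range, such as uniform noise. For such noise, the best earlier bound known to us is $O(T^{-1/2})$. When the gradient and the $p$-th derivative are Lipschitz, we obtain the dimension-free rate $\tilde O(T^{-(3p+1)/(3p+2)})$ and prove that its exponent is optimal. For a Lipschitz Hessian this rate is $\tilde O(T^{-7/8})$. For smooth nonconvex objectives, $\tilde O(\epsilon^{-2-1/p})$ calls suffice to find an $\epsilon$-stationary point.

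## 1 Introduction

Gradient-based optimizers usually see noisy gradients, and they reduce the noise by averaging. An average of $b$ samples has error of order $b^{-1/2}$. This is the source of the $T^{-1/2}$ convergence bound in stochastic convex optimization, which cannot be improved when only the variance of the noise is constrained (Nemirovski and Yudin, 1983).

Higher powers of the gradient carry information that the average discards. Zhang et al. (2025) added a third-power term to Adam. Their main result, Theorem 4.1 of that paper, states that
$$\frac1T\Big|\sum_{t=1}^T\big(f(x_t)-f(x_T)\big)\Big|=O(T^{-5/6})\tag{1}$$
for convex $f$. They also ask which order of momentum is best.

In this work we let the order grow with the number of samples, and we call the resulting methods HOME-∞. The update rule must change as well, because HOME-3 moves uphill when the gradient is large (Proposition 4.5). The gain comes from the shape of the noise (Assumption 2.3), so our results do not cover Gaussian noise.

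**Contributions**: We state the rates here for noise whose coordinates are uniform. The theorems cover a wider class.

*High-Order Momentum Attains the Exponent 1 in Convex Optimization* (**Theorem 4.1**): Without any smoothness, the average gap of the query points is $\tilde O(1/T)$. This raises the exponent in (1) to its largest possible value while weakening the oracle.

*High-Order Momentum Gives Dimension-Free Bounds in Smooth Convex Optimization* (**Theorem 4.2**): With smoothness of order $p$, a method that stores logarithmically many vectors reaches error $\tilde O(T^{-(3p+1)/(3p+2)})$. The exponent exceeds $5/6$ for every $p\ge2$.

*High-Order Momentum Saves a Factor $1/\epsilon$ in Smooth Nonconvex Optimization* (**Theorem 4.3**): The cost of an $\epsilon$-stationary point falls from $\tilde O(\epsilon^{-3-1/p})$ to $\tilde O(\epsilon^{-2-1/p})$.

*The Dimension-Free Convex Exponent Is Optimal* (**Theorem 4.4**): No randomized algorithm improves the exponent $(3p+1)/(3p+2)$, for any $p$.

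**Related Work**: For noisy convex problems, Lan (2012) obtains $O(L_1R^2/T^2+\sigma R/\sqrt T)$. For nonconvex problems, He (2024) obtains $\tilde O(\epsilon^{-3-1/p})$, extending Cutkosky and Mehta (2020). STORM needs $\tilde O(\epsilon^{-3})$ calls under an additional smoothness assumption on the samples (Cutkosky and Orabona, 2019). These results allow general noise of bounded variance, and we know of no better exponents for these function classes under our noise assumption. Polyak and Tsypkin (1980) used nonlinear transformations of the gradient to improve the asymptotic variance under noise of finite Fisher information.

| Setting (uniform noise) | Earlier exponent of $1/T$ | This work |
|---|---|---|
| Convex, average gap, fixed dimension | $1/2$ | $1$ (optimal) |
| Convex, order $p$, dimension-free | $1/2$ | $\frac{3p+1}{3p+2}$ (optimal) |
| Nonconvex, order $p$, squared gradient norm | $\frac{2p}{3p+1}$ | $\frac{2p}{2p+1}$ |

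Several ingredients are borrowed. The fast rate of the midrange is classical, and Kao et al. (2024) study location estimation with growing powers. With exact gradients, a $\tilde O(1/T)$ average gap in fixed dimension is known from cutting-plane and variable-metric methods. Our two convex updates adapt the online Newton step (Hazan et al., 2007), self-normalized as in Cai et al. (2026), and the density updates of Paes Leme et al. (2022). Our gradient tracker combines extrapolation, as in He (2024), with nested reference points, as in Zhou et al. (2018). The accelerated loop is an inexact proximal point method (Güler, 1992; Monteiro and Svaiter, 2013) with a schedule fixed in advance (Kovalev and Gasnikov, 2022). The lower bound uses a smoothed Nemirovski function, as in Garg et al. (2021), and a rarely informative oracle, as in Arjevani et al. (2023).

## 2 Preliminaries: Definitions and Assumptions

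### 2.1 Problem Setup

We minimize $f:\mathbb R^D\to\mathbb R$. An oracle call at $x$ returns $g(x)+\xi$, where $g(x)=\nabla f(x)$. In Theorem 4.1, $g$ may be any fixed selection of subgradients. Function values are not available.

The budget is $T\ge2$ calls, and $\zeta\in(0,\frac12]$ is a failure probability. Norms are Euclidean for vectors and operator norms for tensors, and $\|v\|_A^2=v^\top Av$. The letters $C$ and $C_p$ denote constants that are absolute or depend only on $p$.

### 2.2 Definitions

**Definition 2.1** (Momentum of Order $n$). For oracle answers $y_1,\dots,y_b$ at one point and an odd integer $n$, the momentum $M\in\mathbb R^D$ is the unique solution of
$$\sum_{j=1}^b(y_{j,i}-M_i)^n=0,\qquad i=1,\dots,D.$$
For $n=\infty$ we set $M_i=\frac12(\max_jy_{j,i}+\min_jy_{j,i})$.

By the binomial theorem, $M$ is a function of the averaged gradient powers of orders $1,\dots,n$. Order 1 is the mean, and order 3 uses the same three powers as HOME-3. Order $\infty$ needs only two running vectors.

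**Definition 2.2** (Smoothness). The function $f$ is $L_k$-smooth of order $k$ if $\|\nabla^kf(x)-\nabla^kf(y)\|\le L_k\|x-y\|$ for all $x,y$.

### 2.3 Assumptions

**Assumption 2.1** (Convex Assumption). The function $f$ is convex and has a minimizer $x^*$ in $\mathcal B=\{x:\|x\|\le R\}$. We write $f^*=f(x^*)$ and let $G>0$ bound $\|g\|$ on $\mathcal B$. Such a $G$ always exists.

**Assumption 2.2** (Smooth Assumption). For an integer $p\ge1$, $f$ is $L_1$-smooth of order 1 and $L_p$-smooth of order $p$, where $L_1,L_p>0$.

**Assumption 2.3** (Noise Assumption). Given the past, the law of $\xi$ depends only on the query point $x$. There are constants $\sigma\ge0$, $\kappa\in(0,1]$ and $\nu\in[1,2]$ with the following property. For each $x$ there are ranges $s_i\ge0$ with $\sum_is_i^2\le\sigma^2$ such that each $\xi_i$ is symmetric, $|\xi_i|\le s_i$, and
$$\Pr\big(\xi_i\ge(1-2u)s_i\big)\ge(\kappa u)^\nu\qquad(0\le u\le1).$$

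Exact gradients and uniform noise satisfy this with $\kappa=\nu=1$. Any symmetric density on $[-s_i,s_i]$ that is at least $\kappa$ times the uniform density has $\nu=1$; a truncated Gaussian is one example. The semicircle law has $\nu=3/2$.

The coordinates of $\xi$ may be dependent. The methods use the constants in these assumptions, but not the ranges $s_i$ or the law of the noise.

## 3 Method: High-Order Momentum of Growing Order (HOME-∞)

This section gives the update rules. The pseudocode is in Appendix A. Put
$$q=\ln(2T/\zeta),\qquad B=9q\sigma/\kappa .$$
Let $\mathcal M_b(x)$ be the momentum of $b$ fresh calls at $x$, of any odd order $n\ge b$ or of order $\infty$. It is unbiased, and its error is at most $Bb^{-1/\nu}$ with high probability (Lemma A.1). For a tolerance $\tau>0$, we write $\mathcal M(x;\tau)$ for $\mathcal M_b(x)$ with $b=\max\{1,\lceil(B/\tau)^\nu\rceil\}$.

A fixed order would not suffice. For uniform noise on $[-s,s]$, the usual asymptotic variance formula for an estimating equation gives $s^2/((2n+1)b)$. Thus order 3 improves on the mean only by a constant factor.

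**Convex update.** Round $k$ has a point $z_k$ and a positive definite matrix $\Sigma_k$. The batch size at $z_k$ is doubled until the momentum $M_k$ is large compared with its error bound. Let $w_k=\|M_k\|_{\Sigma_k}$ and $N=8D\ln T$.

The *matrix version* is a full-matrix relative of the Adam update. It uses $\eta=(6N)^{-1/2}$, $z_1=0$, $V_1=(N/R^2)I$, $\Sigma_k=V_k^{-1}$, and
$$u_k=\eta M_k/w_k,\qquad V_{k+1}=V_k+u_ku_k^\top,\qquad z_{k+1}=\Pi\big(z_k-V_{k+1}^{-1}u_k\big).\tag{2}$$
Here $\Pi$ is the projection onto $\mathcal B$ in the $V_{k+1}$-norm.

The *density version* depends better on $D$ but requires integration. It uses $\eta=1/64$ and $c=1/1400$. It starts from the probability density $\mu_1\propto\exp(-D\|x\|^2/(2R^2))$ on $\mathcal B$. The point $z_k$ and the matrix $\Sigma_k$ are the mean and covariance of $\mu_k$, and
$$\mu_{k+1}\propto\mu_k\,e^{-c\phi(Z_k)},\qquad Z_k(x)=\frac{\langle M_k,x-z_k\rangle}{w_k},\qquad\phi(t)=t+\max\{t,0\}.\tag{3}$$

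**Smooth updates.** Here we avoid paying for an accurate momentum at every step. A small change of the gradient can be inferred from cheap, rough measurements taken farther along the same line.

For $p\ge2$, let $P_0,\dots,P_{p-1}$ be the Lagrange basis for the nodes $t_i=i/(p-1)$. For $d=\|z'-z\|\in(0,h]$, define
$$\mathcal D(z,z';h)=\sum_{i=0}^{p-1}\big(P_i(d/h)-P_i(0)\big)\,\mathcal M\Big(z+t_ih\frac{z'-z}{d};\,L_ph^p\Big),\tag{4}$$
and set $\mathcal D(z,z;h)=0$. This estimates $\nabla f(z')-\nabla f(z)$.

A tracker adds up such differences over dyadic scales (Algorithm 2). Its noise cost depends on the length of the path rather than on the number of steps. We run gradient descent on the tracker (Algorithm 3). For convex $f$, we use this descent inside an accelerated proximal loop (Algorithm 4).

## 4 Theoretical Analyses

We treat the convex, smooth convex and smooth nonconvex cases in turn, and then give lower bounds. All proofs are in Appendix A.

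### 4.1 Convex Case

**Theorem 4.1.** *Let Assumptions 2.1 and 2.3 hold, and let $x_1,\dots,x_T$ be the query points of Algorithm 1. With probability at least $1-\zeta$,*
$$\frac1T\sum_{t=1}^T\big(f(x_t)-f^*\big)\le\frac{CR}{T^{1/\nu}}\times\begin{cases}DG\ln T+D^2B\ln^2T&\text{(matrix version)},\\ (\sqrt D\,G+DB)\ln(DT)&\text{(density version)}.\end{cases}$$

Take the average $\bar x$ of the query points as the final iterate. Since $f^*\le f(\bar x)\le\frac1T\sum_tf(x_t)$, the same bound holds for the quantity in (1), with $\bar x$ as the reference point.

The exponent exceeds $5/6$ whenever $\nu<6/5$, and it exceeds $1/2$ whenever $\nu<2$. At $\nu=1$ it is optimal, because the first query alone can have a gap of order $GR$. Some dependence on $D$ is necessary, since the rate in high dimension is $GR/\sqrt T$ even with exact gradients (Nemirovski and Yudin, 1983).

### 4.2 Smooth Convex Case

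Smoothness removes the dependence on $D$. Below, $\tilde C$ denotes a sufficiently large $C_p$ times a fixed power of logarithms of $T$, $1/\zeta$, $1/\epsilon$ and the problem constants. It does not involve $D$.

**Theorem 4.2.** *Let Assumptions 2.1–2.3 hold. Let $\epsilon>0$ and $K=\lceil(L_pR^{p+1}/\epsilon)^{2/(3p+1)}\rceil$. Suppose that*
$$T\ge\tilde C\left(K+\frac{L_1R^2}{\epsilon K}+K^{1-\nu/2}\Big(\frac{\sigma R}{\kappa\epsilon}\Big)^{\nu}\right).\tag{5}$$
*Then, with probability at least $1-\zeta$, Algorithm 4 ends within $T$ calls and returns $y_K$ with $f(y_K)-f^*\le\epsilon$. For fixed problem constants, $T$ calls therefore give error*
$$\tilde O\big(T^{-(3p+1)/(3p\nu+2)}\big).$$

For $\nu=1$ and $p=1,2,3$, the exponents are $4/5$, $7/8$ and $10/11$. For $\nu=2$, the exponent is $1/2$ for every $p$. With order $\infty$, the method stores logarithmically many vectors.

### 4.3 Smooth Nonconvex Case

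Zhang et al. measure nonconvex progress by $|f(x_0)-f(x_T)|/T$. That quantity is $O(1/T)$ along any bounded sequence, so we bound the gradient instead.

**Theorem 4.3.** *Let Assumptions 2.2 and 2.3 hold, and let $f(0)-\inf f\le\Delta$. Suppose that*
$$T\ge\tilde C\left(1+\frac{L_1\Delta}{\epsilon^2}+\Big(\frac{\sigma}{\kappa\epsilon}\Big)^{\nu}\Big(1+\frac{\Delta L_p^{1/p}}{\epsilon^{1+1/p}}\Big)\right).$$
*Then, with probability at least $1-\zeta$, Algorithm 3 with input $(0,0,\epsilon/5)$ ends within $T$ calls and returns $z$ with $\|\nabla f(z)\|\le\epsilon$.*

For $\nu=2$ this recovers the exponent of He (2024), and every $\nu<2$ improves it. For $\nu=1$, the squared gradient norm is $\tilde O(T^{-2p/(2p+1)})$.

### 4.4 Lower Bounds

**Theorem 4.4.** *Fix $p\ge1$ and positive $L_1,L_p,R,\sigma$. There is $c_0>0$ such that, for every large $T$, the following holds in some dimension $D$. For every randomized algorithm with $T$ calls, there are a function and an oracle satisfying Assumptions 2.1–2.3, with every noise coordinate uniform, on which the output $\hat x$ satisfies*
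$$f(\hat x)-f^*\ge c_0\,T^{-(3p+1)/(3p+2)}$$
*with probability at least $1/2$.*

In particular, for $\nu=1$ a dimension-free $T^{-5/6}$ rate is impossible with only a Lipschitz gradient, while a Lipschitz Hessian allows a faster one. The last result explains why we replaced the HOME-3 update.

**Proposition 4.5.** *There are a convex, Lipschitz, smooth function on $\mathbb R$ and a starting point for which HOME-3, with exact gradients and any nonnegative step sizes, has $f(x_t)-f^*\ge3$ for all $t$. With the proposed steps $0.001(1-t/T)$, the left side of (1) is $\Theta(T)$.*

## 5 Conclusion

High powers of the gradient improve convergence exponents when the noise has enough mass near the ends of its range and the order grows with the batch size. For uniform noise, the optimal convex exponent is $1$ in fixed dimension. Without dependence on the dimension, it is $(3p+1)/(3p+2)$.

We have not proved optimality for $1<\nu<2$, for the nonconvex bound, or for the power of $D$ in Theorem 4.1. The oracle in Theorem 4.4 has dependent coordinates and ranges that vary with $x$. The optimal dimension-free rate for independent, identically distributed coordinates also remains open.

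## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- Y. Cai et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- A. Garg, R. Kothari, P. Netrapalli, S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. *NeurIPS*, 2021.
- O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 2007.
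- C. He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv:2412.14488, 2024.
- Y.-C. Kao, M. Xu, C.-H. Zhang. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *COLT*, 2024.
- D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS*, 2022.
- G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- R. Paes Leme, C. Podimata, J. Schneider. Corruption-robust contextual search through density updates. *COLT*, 2022.
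- B. Polyak, Ya. Tsypkin. Optimal pseudogradient adaptation algorithms. *Autom. Remote Control*, 1980.
- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.
- W. Zhang, A. H. Zidan, A. Jahin, Y. Bao, T. Liu. HOME-3: High-order momentum estimator with third-power gradient for convex and smooth nonconvex optimization. arXiv:2505.11748, 2025.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## A Appendix

### Pseudocode

**Algorithm 1** (convex case). Put $B_1=B+G/N$ and $\tau(b)=B_1b^{-1/\nu}$. In round $k=1,2,\dots$:

1. For $b=1,2,4,\dots$, compute $M=\mathcal M_b(z_k)$, until $\|M\|_{\Sigma_k}\ge2R\tau(b)/\eta$.
2. Set $M_k=M$ and apply (2) or (3).

When the next batch does not fit in the budget, spend the remaining calls at $z_k$ and stop.

**Algorithm 2** (tracker with accuracy $\delta$). For $p=1$, put $c_p=1$ and $J=0$. For $p\ge2$, put
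$$c_p=1+2\sum_i\max_{[0,1]}|P_i'|,\qquad J=\Big\lceil\log_2\Big(2+\frac{2L_1}{\delta}\Big(\frac{\delta}{L_p}\Big)^{1/p}\Big)\Big\rceil .$$
Define $r$ by $2c_p(J+1)L_pr^p=\delta$. Keep anchors $a_0,\dots,a_J$ and vectors $m_0,\dots,m_J$. On input $z$:

1. Find the least $j$ with $\|z-a_j\|>2^{-j}r$, taking $j=0$ on the first input. If there is none, go to step 4.
2. If $j=0$, set $m_0=\mathcal M(z;L_pr^p)$. Otherwise set $m_j=\mathcal D(a_{j-1},z;h_j)$, where $h_j=2^{(j-1)/(p-1)}r$.
3. Set $a_i=z$ for $i\ge j$, and $m_i=0$ for $i>j$.
4. Return $\mathrm{Track}(z)=m_0+\dots+m_J$.

**Algorithm 3** (descent with input $(x,\lambda,\delta)$). Start a new tracker with accuracy $\delta$. Put $z_0=x$ and $L=L_1+\lambda$. For $t=0,1,\dots$:

1. Set $d_t=\mathrm{Track}(z_t)+\lambda(z_t-x)$.
2. If $\|d_t\|\le4\delta$, return $z_t$. Otherwise set $z_{t+1}=z_t-d_t/L$.

**Algorithm 4** (smooth convex case). Put $y_0=v_0=0$ and
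$$\lambda=\frac{\epsilon K^2}{40R^2},\qquad\alpha_k=\frac k{4\lambda},\qquad A_k=\frac{k(k+1)}{8\lambda},\qquad\delta_k=\frac{\lambda R}{k\sqrt K}.$$
For $k=1,\dots,K$:

1. Set $x_k=(A_{k-1}y_{k-1}+\alpha_kv_{k-1})/A_k$.
2. Let $y_k$ be the output of Algorithm 3 on $(x_k,\lambda,\delta_k)$.
3. Let $v_k$ be the Euclidean projection of $v_{k-1}-\alpha_k\mathcal M(y_k;\delta_k/\sqrt q)$ onto $\mathcal B$.

### Proofs of Theorems

For a random variable or vector $X$, write $|X|_q=(\mathbb E\|X\|^q)^{1/q}$. Note that $q>2$.

**Lemma A.1** (Accuracy of the Momentum). *Let $b\le T$. Given the past, $\mathcal M_b(x)$ has mean $g(x)$, and*
$$|\mathcal M_b(x)-g(x)|_q\le\tfrac13Bb^{-1/\nu}.$$
*Let $\mathcal E$ be the event that every momentum computed within the budget has error at most $Bb^{-1/\nu}$, where $b$ is its batch size. Then $\Pr(\mathcal E)\ge1-\zeta/2$.*

***Proof***: Fix a coordinate, with range $s$. The momentum commutes with translations, so we may assume that this coordinate of $g(x)$ is zero. It also commutes with a change of sign. Hence its law is symmetric and its mean is zero.

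Let $\xi_+$ and $\xi_-$ be the largest and smallest samples. For $u\ge0$,
$$\Pr(s-\xi_+>2su)\le\exp(-b(\kappa u)^\nu).$$
Thus $s-\xi_+$ is stochastically dominated by $(2s/\kappa)(E/b)^{1/\nu}$, where $E$ is standard exponential. Since $|E^{1/\nu}|_q\le|E|_q^{1/\nu}\le q$, we get $|s-\xi_+|_q\le2sqb^{-1/\nu}/\kappa$. The same bound holds for $s+\xi_-$, and hence for the midrange $(\xi_++\xi_-)/2$.

For finite $n\ge b$, put $P=\xi_+-M$ and $Q=M-\xi_-$. Both lie in $[0,2s]$. Definition 2.1 gives $P^n\le bQ^n$ and $Q^n\le bP^n$. So $M$ differs from the midrange by
$$\tfrac12|P-Q|\le s(1-b^{-1/n})\le s(\ln b)/n\le sq/b.$$

In either case, $|M|_q\le3sqb^{-1/\nu}/\kappa$. Minkowski's inequality in $L_{q/2}$, applied to the sum of the squared coordinates, gives the vector bound. By Markov's inequality, each momentum fails with conditional probability at most $3^{-q}\le\zeta/(2T)$. At most $T$ momenta are computed. ∎

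#### Proof of Theorem 4.1

We work on $\mathcal E$. Let $K\le T$ be the last round containing a call. Let $b_k$ and $M_k$ belong to the last completed batch of round $k$. Put
$$\tau_k=\tau(b_k),\qquad w_k=\max\{\|M_k\|_{\Sigma_k},\,2R\tau_k/\eta\},\qquad\Delta_k=f(z_k)-f^*.$$
For $k<K$ we have $w_k=\|M_k\|_{\Sigma_k}$, as in the algorithm. For the analysis, we also apply the update in round $K$, using $w_K$. Note that $\|M_k-g(z_k)\|\le\tau_k$ and $\tau_k\ge G/(NT)$.

*1) Reduction to normalized gaps.* Suppose that $\Sigma_k\preceq\omega^2I$ for all $k$, where $\omega\le R$.

If $b_k=1$, then $\|M_k\|_{\Sigma_k}\le\omega G+R\tau_k$. If $b_k>1$, the preceding momentum $M'$ failed the test and had tolerance at most $2\tau_k$. Then $\|M'\|_{\Sigma_k}\le4R\tau_k/\eta$ and $\|M_k-M'\|\le3\tau_k$, so $w_k\le7R\tau_k/\eta$. In both cases,
$$b_kw_k\le\omega G+7RB_1T^{1-1/\nu}/\eta.$$
Round $k$ contains fewer than $4b_k$ calls. With $H=\sum_{k\le K}\Delta_k/w_k$, we obtain
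$$\sum_{t=1}^T(f(x_t)-f^*)\le4H\big(\omega G+7RB_1T^{1-1/\nu}/\eta\big).\tag{A1}$$

*2) Matrix version.* Here $\omega=R/\sqrt N$. We first bound $K$. We have
$$\|u_k\|\le\frac{\eta^2(G+\tau_k)}{2R\tau_k}\le\frac{\eta^2NT}{R}\le\frac TR,$$
so $V_K\preceq(1+T^3)V_1\preceq T^4V_1$. For $k<K$ we have $\|u_k\|_{\Sigma_k}=\eta$, so $\det V_{k+1}=(1+\eta^2)\det V_k$. Hence $(K-1)\eta^2/2\le4D\ln T=N/2$, which gives $4K\eta^2\le5N$.

Put $\Phi_k=\|z_k-x^*\|_{V_k}^2$, so that $\Phi_1\le N$. Suppose that $\Phi_k\le6N$, and let $y=\langle u_k,z_k-x^*\rangle$. Then $|y|\le\eta\sqrt{\Phi_k}\le1$. By convexity,
$$y\ge\eta(\Delta_k-2R\tau_k)/w_k\ge\eta\Delta_k/w_k-\eta^2\ge-\eta^2.$$
Therefore $y^2\le|y|\le y+2\eta^2$. The projection does not increase the $V_{k+1}$-distance to $x^*$, so
$$\Phi_{k+1}\le\Phi_k+y^2-2y+u_k^\top V_{k+1}^{-1}u_k\le\Phi_k-\eta\Delta_k/w_k+4\eta^2 .$$
By induction, $\Phi_k\le N+4K\eta^2\le6N$ throughout. Summing gives $H\le6N/\eta=(6N)^{3/2}$. Now (A1) bounds the total gap by $CR(NG+N^2B)T^{1-1/\nu}$, as claimed.

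*3) Density version.* We use two published facts.

- A density proportional to $e^{-a\|x\|^2/2}$ times a log-concave function has covariance at most $I/a$ (Brascamp and Lieb, 1976).
- A real log-concave variable $Z$ with mean 0 and variance 1 has density at most 1 and satisfies $\Pr(|Z|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5).

Since $\phi$ is convex, the first fact gives $\omega=R/\sqrt D$. The second gives $\mathbb E\phi(Z)=\frac12\mathbb E|Z|\ge\frac18$ and $\mathbb E[Z^2e^{|Z|/2}]\le26\sqrt e<43$.

For $k<K$, the variable $Z_k$ under $\mu_k$ is log-concave with mean 0 and variance 1. Using $e^{-v}\le1-v+\frac12v^2e^{|v|}$ and $|\phi(t)|\le2|t|$, we bound the normalizing constant in (3):
$$\mathbb E_{\mu_k}e^{-c\phi(Z_k)}\le1-c/8+86c^2\le e^{-c/16}.$$
For $k=K$ the variance is at most 1, and the same expansion gives the bound $1+86c^2\le e$.

Let $\rho=1/(NT)$ and $Q=(1-\rho)x^*+\rho\mathcal B\subseteq\mathcal B$. Then $\mu_1(Q)\ge\rho^De^{-D/2}$. For $x\in Q$,
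$$\langle M_k,x-z_k\rangle\le-\Delta_k+2GR\rho+2R\tau_k\le-\Delta_k+2\eta w_k .$$
Thus $\phi(Z_k(x))\le-\Delta_k/w_k+4\eta$. Since $4\eta=1/16$, multiplying the updates gives
$$1\ge\mu_{K+1}(Q)\ge\rho^De^{-D/2}e^{cH-2}.$$
Hence $H\le CD\ln(DT)$, and (A1) gives the claim. ∎

#### Two lemmas for the smooth cases

To analyze Algorithms 2–4, we continue a run beyond its budget. Starting with the first momentum that does not fit, every momentum is replaced by the exact gradient but is still charged its batch size. On $\mathcal E$, every momentum of this continued run meets its tolerance. If its total charge is at most $T$, it coincides with the real run. It therefore suffices to analyze the continued run.

**Lemma A.2** (Tracking). *Under Assumption 2.2 and on $\mathcal E$, Algorithm 2 always satisfies $\|\mathrm{Track}(z)-\nabla f(z)\|\le\delta$. On $S$ inputs forming a polygonal path of length $\Lambda$, it uses at most*
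$$pS+C_p(J+1)^3(B/\delta)^\nu\big(1+\Lambda(L_p/\delta)^{1/p}\big)$$
*calls.*

***Proof***: We first bound the error of (4). Let $\varphi(t)=\nabla f(z+th(z'-z)/d)$, and let $Q$ be its Taylor polynomial of degree $p-1$ at 0. Then $\|\varphi(t)-Q(t)\|\le L_ph^pt^p$ on $[0,1]$. So the $i$-th momentum in (4) is within $2L_ph^p$ of $Q(t_i)$.

Interpolation reproduces $Q$, and $|P_i(d/h)-P_i(0)|\le(d/h)\max|P_i'|$. Thus $\mathcal D$ is within $(c_p-1)L_ph^{p-1}d$ of $Q(d/h)-Q(0)$. Adding the Taylor remainder gives
$$\big\|\mathcal D(z,z';h)-(\nabla f(z')-\nabla f(z))\big\|\le c_pL_ph^{p-1}d.\tag{A2}$$

When step 2 selects $j\ge1$, minimality of $j$ gives $d\le2^{-(j-1)}r\le h_j$. Hence $h_j^{p-1}d\le r^p$. By (A2), the algorithm maintains
$$\|m_0-\nabla f(a_0)\|\le L_pr^p,\qquad\|m_j-(\nabla f(a_j)-\nabla f(a_{j-1}))\|\le c_pL_pr^p .$$
The levels above the selected one are reset to equal anchors and zero vectors, so they have no error. Summing shows that the output is within $\delta/2$ of $\nabla f(a_J)$. Also $\|z-a_J\|\le2^{-J}r\le\delta/(2L_1)$. This proves the accuracy claim.

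For the cost, put $W=(B/(L_pr^p))^\nu$. An update at level 0 costs at most $1+W$. Since $\nu\ge1$, an update at level $j\ge1$ costs at most $p+pW2^{-(j-1)p/(p-1)}$.

Apart from the first input, level $j$ is selected only after the path has travelled more than $2^{-j}r$ since $a_j$ was last set. This happens at most $2^j\Lambda/r$ times. For $p\ge2$, the series $\sum_j2^j2^{-(j-1)p/(p-1)}$ converges. Each input causes at most one update, so the total cost is at most $pS+C_pW(1+\Lambda/r)$. Substituting $r$ and using $\nu+1/p\le3$ finishes the proof. ∎

**Lemma A.3** (Descent). *Let $F(z)=f(z)+\frac\lambda2\|z-x\|^2$. Under Assumption 2.2 and on $\mathcal E$, any point returned by Algorithm 3 has $\|\nabla F\|\le5\delta$. The number of steps $S$ and the path length $\Lambda$ satisfy the following bounds.*

*(i) If $\lambda=0$ and $f(x)-\inf f\le\Delta$, then $S\le L_1\Delta/(4\delta^2)$ and $\Lambda\le\Delta/\delta$.*

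*(ii) Let $f$ be convex and $\lambda>0$, and let $z^*$ minimize $F$. Put $\rho=\|x-z^*\|+\delta/\lambda$ and $\Gamma=1+2\ln(L\rho/\delta)$. Then $S\le4\Gamma L/\lambda$ and $\Lambda\le5\Gamma\rho$.*

***Proof***: Lemma A.2 gives $\|d_t-\nabla F(z_t)\|\le\delta$, which proves the first claim. Whenever a step is taken, $\|d_t\|>4\delta$. Then $\|\nabla F(z_t)\|\le\frac54\|d_t\|$, and smoothness gives
$$F(z_t)-F(z_{t+1})\ge\frac{\|d_t\|^2-\delta\|d_t\|}{L}-\frac{\|d_t\|^2}{2L}\ge\frac{\|d_t\|^2}{4L}.\tag{A3}$$
The right side is at least $4\delta^2/L$, and also at least $\delta\|z_{t+1}-z_t\|$. This proves (i).

For (ii), the map $z\mapsto z-\nabla F(z)/L$ contracts by the factor $1-\lambda/L$. Each step has error at most $\delta/L$, so $\|z_t-z^*\|\le\rho$ for all $t$.

Let $E_t=F(z_t)-F(z^*)$. When step $t$ is taken, convexity gives $E_t\le\frac54\rho\|d_t\|$, and strong convexity gives $E_t\le\|d_t\|^2/\lambda$. By (A3),
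$$1-\frac{E_{t+1}}{E_t}\ge\max\Big\{\frac{\|z_{t+1}-z_t\|}{5\rho},\ \frac\lambda{4L}\Big\}.$$
Over any $S'\ge1$ initial steps, the left sides sum to at most $1+\ln(E_0/E_{S'-1})$. This is at most $\Gamma$, because $E_0\le L\rho^2/2$ and $E_{S'-1}\ge4\delta^2/L$. Both bounds follow. ∎

#### Proof of Theorem 4.2

*1) Accuracy.* Write $g_k=\nabla f(y_k)$, and let $e_k$ be the error of the momentum in step 3. On $\mathcal E$ we have $\|e_k\|\le\delta_k$ and $\|g_k+\lambda(y_k-x_k)\|\le5\delta_k$. Expanding the square of the last norm gives
$$\langle g_k,y_k-x_k\rangle\le\frac{25\delta_k^2-\|g_k\|^2-\lambda^2\|y_k-x_k\|^2}{2\lambda}.$$
Since $A_k=A_{k-1}+\alpha_k$, convexity and the definition of $x_k$ give
$$A_k(f(y_k)-f^*)-A_{k-1}(f(y_{k-1})-f^*)\le A_k\langle g_k,y_k-x_k\rangle+\alpha_k\langle g_k,v_{k-1}-x^*\rangle .$$
The projection step gives
$$\tfrac12\|v_k-x^*\|^2-\tfrac12\|v_{k-1}-x^*\|^2\le-\alpha_k\langle g_k+e_k,v_{k-1}-x^*\rangle+\alpha_k^2(\|g_k\|^2+\delta_k^2).$$

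Add these inequalities and sum over $k$. Because $\alpha_k^2\le A_k/(2\lambda)\le k^2/(8\lambda^2)$, the terms in $\|g_k\|^2$ can be dropped. With $X_k=\alpha_k\langle e_k,v_{k-1}-x^*\rangle$, we obtain
$$A_K(f(y_K)-f^*)+\sum_k\frac{\lambda A_k}{2}\|y_k-x_k\|^2\le\frac{R^2}2+\frac{26R^2}{8}-\sum_kX_k.\tag{A4}$$

Set $X_k=0$ if step 3 of round $k$ is never reached. By Lemma A.1, the $X_k$ are martingale differences with $|X_k|_q\le R^2/(6\sqrt{qK})$. For $q\ge2$, martingale differences satisfy $|\sum_kX_k|_q^2\le(q-1)\sum_k|X_k|_q^2$ (Rio, 2009). Hence $|\sum_kX_k|_q\le R^2/6$. By Markov's inequality, $|\sum_kX_k|\le R^2/2$ except with probability $3^{-q}\le\zeta/2$.

So, with probability at least $1-\zeta$, the event $\mathcal E$ holds and the right side of (A4) is at most $5R^2$. Then
$$f(y_K)-f^*\le\frac{40\lambda R^2}{K^2}=\epsilon,\qquad\sum_kk^2\|y_k-x_k\|^2\le80R^2 .$$

*2) Cost.* Let $\rho_k$ be the quantity $\rho$ of Lemma A.3 in round $k$. Strong convexity gives $\rho_k\le\|y_k-x_k\|+6\delta_k/\lambda$. By the Cauchy–Schwarz inequality,
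$$\sum_kk\rho_k\le(\sqrt{80}+6)R\sqrt K\le15R\sqrt K .$$
In particular, all the factors $\Gamma$ and $J$ are logarithmic in the parameters.

We have $\delta_k=\delta_KK/k$ and $\delta_K=\epsilon\sqrt K/(40R)$. Thus $(B/\delta_k)^\nu\le(k/K)(B/\delta_K)^\nu$. By Lemmas A.2 and A.3, the total number of calls, including those of step 3, is
$$\tilde O\left(K\Big(1+\frac{L_1}\lambda\Big)+\Big(\frac B{\delta_K}\Big)^\nu\Big[K+\Big(\frac{L_p}{\delta_K}\Big)^{1/p}\frac1K\sum_kk\rho_k\Big]\right).$$
The choice of $K$ gives $L_pR^p/\delta_K\le40K^{3p/2}$, so the bracket is $O(K)$. Substituting $\lambda$ and $\delta_K$ gives (5).

For fixed problem constants, $\epsilon$ is of order $K^{-(3p+1)/2}$. The three terms of (5) are then $O(K)$, $O(K^{(3p-1)/2})$ and $O(K^{1+3p\nu/2})$. The last exponent is the largest, which gives the stated rate. ∎

#### Proof of Theorem 4.3

Apply Lemma A.3(i) with $\delta=\epsilon/5$. The returned point has $\|\nabla f\|\le\epsilon$. The tracker receives at most $1+25L_1\Delta/(4\epsilon^2)$ inputs, along a path of length at most $5\Delta/\epsilon$. Lemma A.2 gives the bound on the number of calls. ∎

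#### Proof of Theorem 4.4

Rescaling $x$ changes only the fixed constants, so we take $R=3$. Let $K$ be a large integer, chosen at the end, and put $w=K^{-3/2}/28$.

*1) A smooth maximum.* Let $Y^1,\dots,Y^p\in\mathbb R^{K+1}$ have mutually independent coordinates, each with density $\cos^2(\pi t/2)$ on $[-1,1]$. Put $Y=\frac wp\sum_iY^i$ and
$$\Phi(z)=\mathbb E\max_{0\le j\le K}(z_j+Y_j).$$
Then $\Phi$ is convex, its gradient is a probability vector, and $\max_jz_j\le\Phi(z)\le\max_jz_j+w$. Indices with $z_j<\max_iz_i-2w$ can be omitted from the definition without changing $\Phi$ near $z$.

The density $\cos^2(\pi t/2)$ has Fisher information $\pi^2$. By independence and the Cauchy–Schwarz inequality, the derivative of the density of $\frac wpY^i$ in any unit direction has $L_1$ norm at most $\pi p/w$. Now $\nabla\Phi$ is the convolution of a vector field of norm at most 1 with $p$ such densities. Placing each derivative on a different factor gives
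$$\|\nabla^{k+1}\Phi\|\le(\pi p/w)^k\qquad(0\le k\le p).$$

*2) The function.* Draw $u_1,\dots,u_K$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Define
$$\ell_0(x)=2\sqrt{1+\|x\|^2}-5,\qquad\ell_j(x)=\langle u_j,x\rangle-5jw,\qquad f=\gamma\,\Phi(\ell_0,\dots,\ell_K).$$
This function is convex and coercive. Let $\mathcal O$ be the event that $|\langle u_i,u_j\rangle|\le1/(2K)$ for all $i\ne j$. Its probability tends to 1 as $D\to\infty$.

On $\mathcal O$, the Gram matrix of the $u_j$ has norm at most $3/2$. The derivatives of $\ell_0$ of orders $1,\dots,p+1$ are bounded by $C_p$ in every dimension. Indeed, they are derivatives of the Euclidean norm at the point $(1,x)$, whose norm is at least 1. The chain rule therefore gives $\|\nabla^{k+1}f\|\le C_p\gamma w^{-k}$ for $k\le p$. We set $\gamma=\min\{L_1,L_p\}w^p/C_p$, so that Assumption 2.2 holds.

Still on $\mathcal O$, the point $\bar x=-K^{-1/2}\sum_ju_j$ has $\|\bar x\|^2\le3/2$. It satisfies $\ell_j(\bar x)\le-\frac12K^{-1/2}$ for all $j\ge0$. Hence
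$$f^*\le\gamma\big(w-\tfrac12K^{-1/2}\big)<0.\tag{A5}$$
Every minimizer thus has $\ell_0<0$, and so has norm less than 3. Assumption 2.1 holds.

*3) The oracle.* Put $\theta=3\gamma/\sigma$, which is less than 1 for large $K$, and
$$s_i(x)=\frac\gamma\theta\big(D^{-1/2}+|\partial_i\ell_0(x)|\big).$$
Then $\sum_is_i^2\le\sigma^2$ and $|\partial_if(x)|\le\theta s_i$. So the interval $I_i=\partial_if(x)+[-s_i,s_i]$ contains $I_i^0=[-(1-\theta)s_i,(1-\theta)s_i]$.

Each call tosses one coin. With probability $1-\theta$, it returns coordinates uniform on the intervals $I_i^0$. This answer does not depend on the $u_j$. With probability $\theta$, the call is *informative* and returns coordinates uniform on the sets $I_i\setminus I_i^0$. Overall, coordinate $i$ is uniform on $I_i$. Assumption 2.3 therefore holds with $\kappa=\nu=1$.

*4) Each informative call reveals at most one new direction.* Suppose that $T\le K/(10\theta)$. By Markov's inequality, with probability at least $9/10$ there are fewer than $K$ informative calls. Fix such coins. Also fix the algorithm's randomness and the uniform variables that generate the answers. All of these are independent of the $u_j$.

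Let $f_k$ be $f$ with the indices above $k$ omitted. Consider a modified run in which the $k$-th informative call is answered using $f_k$. Its query point $x^{(k)}$ depends only on $u_1,\dots,u_{k-1}$. The output, which we denote by $x^{(K)}$, depends only on $u_1,\dots,u_{K-1}$. By Hoeffding's inequality, except with probability $2K^2e^{-Dw^2/98}$, each of these points satisfies
$$\|x^{(k)}\|>7\qquad\text{or}\qquad|\langle u_j,x^{(k)}\rangle|\le w\ \text{ for all }j\ge k.$$

In the first case, $\ell_0>\ell_j+2$ at $x^{(k)}$ for all $j\ge1$. In the second case, $\ell_j\le\ell_k-3w$ at $x^{(k)}$ for all $j>k$. Either way, $f=f_k$ near $x^{(k)}$. By induction, the modified run equals the real run.

At the output, either $\ell_0>0$ or $\ell_K\ge-6Kw$. Together with (A5), this gives
$$f(\hat x)-f^*\ge\gamma\big(\tfrac12K^{-1/2}-7Kw\big)=\frac{\gamma}{4\sqrt K}.$$
For $D$ large in terms of $K$, this inequality and $\mathcal O$ hold together with probability at least $4/5$. By averaging, some fixed choice of the $u_j$ in $\mathcal O$ gives this error with probability at least $4/5$.

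Finally, $\gamma$ is proportional to $K^{-3p/2}$, so $K/\theta$ is proportional to $K^{(3p+2)/2}$. Take the least $K$ with $T\le K/(10\theta)$. Then $K=\Theta(T^{2/(3p+2)})$, and the error is $\Omega(K^{-(3p+1)/2})=\Omega(T^{-(3p+1)/(3p+2)})$. ∎

#### Proof of Proposition 4.5

HOME-3 uses the update
$$x_{t+1}=x_t-\alpha_t\frac{\hat M_t-\hat S_t}{\sqrt{\hat V_t}+\epsilon_1},$$
where $\hat M_t$, $\hat V_t$ and $\hat S_t$ are bias-corrected moving averages of $g$, $g^2$ and $g^3$. In one dimension, its coordinate permutation is the identity.

Let $f(x)=x^2$ for $|x|\le1$ and $f(x)=2|x|-1$ otherwise. Start at $x_1=2$. As long as all iterates are at least 2, every gradient equals 2, so $(\hat M_t,\hat V_t,\hat S_t)=(2,4,8)$. By induction,
$$x_{t+1}=x_t+\frac{6\alpha_t}{2+\epsilon_1}\ge2,$$
and hence $f(x_t)-f^*\ge3$ for all $t$. With $\alpha_t=0.001(1-t/T)$, the left side of (1) equals
$$\frac{12}{(2+\epsilon_1)T}\sum_{t=1}^{T-1}t\alpha_t=\frac{T^2-1}{500(2+\epsilon_1)T},$$
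which is $\Theta(T)$. ∎
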